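# A critical capacitance for plug-and-play stability of DC networks with reversible Markov ZIP loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Direct Current (DC) networks under a distributed passivity-based controller for current sharing and average voltage regulation. The impedance, current and power (ZIP) components of the loads follow independent, reversible, finite-state Markov chains. The incremental conductance of a load may be negative part of the time, which rules out stochastic passivity of the linearized network. To each load we associate a critical capacitance, defined by an eigenvalue problem for that load alone. We prove that the linearized closed loop is stable for all network sizes, topologies, line and filter parameters and controller gains if and only if every load has at least its critical capacitance. The threshold is the same for mean-square and almost sure stability. Below it, sufficiently large networks of identical nodes, with large inductances and high-gain hypercube communication, have a positive Lyapunov exponent, even if the averaged loads are strictly passive. Local consequences for the nonlinear network are also derived.

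## 1. INTRODUCTION

A DC network consists of Distributed Generation Units (DGUs), lines and loads, and its composition changes during its lifetime. One therefore wants *plug-and-play* stability conditions, which are checked node by node and remain valid however the nodes are connected.

Passivity gives such conditions. If every load has nonnegative incremental conductance, the stored energy is a Lyapunov function for every topology (see for instance Trip et al. (2019); Nahata et al. (2020)). For deterministic systems, converse theorems show that stability against all passive environments also requires passivity (Khong and van der Schaft (2018)). Constant power loads are not passive. Topology-independent capacitor sizing rules for them exist, but need bounds on the line parameters (Belk et al. (2016); Cavanagh et al. (2017)).

### 1.1 Motivation and contributions

Silani et al. (2020) proposed to carry the passivity approach over to stochastic ZIP loads. Their fluctuations are geometric Brownian motions that tend to zero almost surely, and their sufficient conditions require the limiting load to be strictly passive. This leaves open which *persistently* fluctuating loads are safe in every network, in particular when a load is passive only part of the time.

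General notions of stochastic passivity are developed in Fang and Gao (2016) and Ackermann et al. (2025). Exact mean-square tests are also available (Willems and Blankenship (1971); Costa et al. (2013); Bamieh and Filo (2018)), but they concern one given interconnection. Moreover, mean-square instability is compatible with the decay of almost every trajectory (Smith and Bamieh (2019)), so it does not show that a network actually fails.

We answer the question for the network and controller of Silani et al. (2020), with loads driven by independent reversible finite Markov chains.

1. The linearized network is stochastically passive only if every load is passive in every mode (Lemma 2). Nevertheless, each load with positive mean incremental conductance has a finite critical capacitance $C^\star$.
2. If $C_i\ge C_i^\star$ at every node, the linearized closed loop is mean-square stable, whatever the graphs and the other parameters (Theorem 1).
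3. If $C<C^\star$, certain large networks of copies of that node are almost surely unstable (Theorem 2). The threshold is therefore exact for both notions of stability (Theorem 3).
4. Both conclusions yield bounds on the time for which the nonlinear network stays in a small voltage band (Theorem 4).

The main difficulty is item 3. For positive systems, it is known that dispersal among independent sites can turn growth of the first moment into almost sure growth (Jansen and Yoshimura (1998); Evans et al. (2013)). Here there is no positivity, contributions can cancel, and the relevant moment is the second. We show that the lossless consensus layer of the controller provides the dispersal.

### 1.2 Outline

Sections 2 and 3 describe the model and the problem. Section 4 contains the results and their proofs. Section 5 computes the threshold for a two-mode load, and Section 6 concludes.

### 1.3 Notation

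We write $\mathbf 1$ for the vector of ones, $\mathbb I$ for the identity, $[a]$ for the diagonal matrix with diagonal $a$, and $|\cdot|$ for the Euclidean norm. For an index set $S$, $|S|$ is its cardinality, $\mathbb I_S$ the corresponding coordinate projection, and $v_S=\mathbb I_Sv$. The mean of $f$ under a distribution $\pi$ is $\pi(f)$. The imaginary unit is $\mathrm i$.

## 2. DC NETWORK MODEL

The electrical network is a connected graph with nodes $\mathcal V=\{1,\dots,n\}$ and incidence matrix $\mathcal A$.

**DGU and line model:** The generated currents $I_g$, voltages $V$ and line currents $I$ satisfy
$$
\begin{aligned}
L_g\dot I_g&=-V+u,\\
C\dot V&=I_g+\mathcal AI-J(V,\theta),\\
L\dot I&=-\mathcal A^\top V-RI,
\end{aligned}\tag{1}
$$
where $L_g,C,L,R$ are positive diagonal matrices.

**Load model:** Load $i$ has a mode $\theta_i(t)$. In mode $\sigma$ it draws the current
$$
J_i(V_i,\sigma)=G_{li}(\sigma)V_i+I_{li}(\sigma)+P_{li}(\sigma)/V_i .
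$$

**Assumption 1 (Load dynamics).** The $\theta_i$ are independent, irreducible, continuous-time Markov chains on finite sets. The generator $\Gamma_i$ and stationary law $\pi_i$ of each are reversible: $\pi_i(\sigma)\Gamma_i(\sigma,\sigma')=\pi_i(\sigma')\Gamma_i(\sigma',\sigma)$.

This covers all two-mode loads, all finite birth–death models, and aggregates of independent loads of these kinds.

**Controller:** As in Silani et al. (2020), we use the scheme of Trip et al. (2019),
$$
\begin{aligned}
\tau_\xi\dot\xi&=-\mathcal L^{com}QI_g,\qquad \tau_\eta\dot\eta=-\eta+I_g,\\
u&=-K(I_g-\eta)+Q\mathcal L^{com}\xi+V^\ast .
\end{aligned}\tag{2}
$$
Here $\tau_\xi,\tau_\eta,K,Q$ are positive diagonal matrices, and $\mathcal L^{com}$ is the weighted Laplacian of a connected undirected communication graph.

## 3. PROBLEM FORMULATION

The controller has two steady-state goals.

**Goal 1 (Current sharing).** $Q\bar I_g$ is a multiple of $\mathbf 1$.

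**Goal 2 (Average voltage regulation).** $\mathbf 1^\top Q^{-1}\bar V=\mathbf 1^\top Q^{-1}V^\ast$.

**Assumption 2 (Operating point).** With each load replaced by its stationary mean, (1), (2) has an equilibrium with positive voltages $\bar V$.

Any such equilibrium meets both goals. The quantity $\mathbf 1^\top\tau_\xi\xi$ is conserved, and $\bar\xi$ can be shifted by multiples of $\mathbf 1$. Denoting deviations from the equilibrium by a tilde, we therefore take as state space the subspace $\mathbf 1^\top\tau_\xi\tilde\xi=0$. We use the energy coordinates
$$
x=(v,w,y,r,\iota)=\big(C^{1/2}\tilde V,\ L_g^{1/2}\tilde I_g,\ \tau_\xi^{1/2}\tilde\xi,\ (K\tau_\eta)^{1/2}\tilde\eta,\ L^{1/2}\tilde I\big),
$$
and let $e_i$ be the unit vector of the coordinate $v_i$.

The *incremental conductance* of load $i$ is
$$
g_i(\sigma)=G_{li}(\sigma)-P_{li}(\sigma)/\bar V_i^2 .
$$
With $a_i=g_i/C_i$, the linearized closed loop is
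$$
\dot x=A_{\theta(t)}x,\qquad A_\theta=A_0-\sum_ia_i(\theta_i)\,e_ie_i^\top ,\tag{3}
$$
where $A_0$ describes the unloaded network. The full system differs from (3) by a quadratic term and an additive forcing, which are treated in Section 4.5.

Let $\Phi(t)$ be the transition matrix of (3). The Lyapunov exponent $\lambda=\lim_{t\to\infty} t^{-1}\log\|\Phi(t)\|$ exists almost surely and is deterministic (Furstenberg and Kesten (1960)).

**Definition 1 (Stability).** System (3) is *mean-square stable* if $\mathbb E\|\Phi(t)\|^2$ decays exponentially. It is *almost surely stable* if $\lambda<0$, and *almost surely unstable* if $\lambda>0$.

Mean-square stability implies almost sure stability, by Jensen's inequality. Our problem is to determine for which loads and capacitances (3) is stable in every network.

## 4. STOCHASTIC STABILITY OF DC NETWORKS

### 4.1 Passivity and the critical capacitance

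**Lemma 1 (Unloaded network).** $A_0+A_0^\top\le0$, and $A_0$ is Hurwitz.

*Proof.* We omit the tildes. Along $\dot x=A_0x$,
$$
\tfrac{d}{dt}\tfrac12|x|^2=-(I_g-\eta)^\top K(I_g-\eta)-I^\top RI .
$$
An eigenvector with imaginary eigenvalue $\mathrm i\omega$ thus has $I=0$ and $I_g=\eta$.

If $\omega\ne0$, the equation for $\eta$ gives $\eta=I_g=0$. The equations for $V$ and $\xi$ then give $V=\xi=0$.

If $\omega=0$, the equation for $V$ gives $I_g=0$, and the line equation gives $V=\alpha\mathbf 1$. Hence $\alpha\mathbf 1=Q\mathcal L^{com}\xi$, and multiplication by $\mathbf 1^\top Q^{-1}$ gives $\alpha=0$. So $\xi$ is a multiple of $\mathbf 1$, and is zero in our state space. ∎

**Definition 2 (Stochastic passivity).** The linearization of (1), with generator $\mathcal L$, is stochastically passive if a nonnegative function $W(\tilde I_g,\tilde V,\tilde I,\theta)$, continuously differentiable for each $\theta$, satisfies $\mathcal LW\le\tilde u^\top\tilde I_g$ for all states, modes and inputs.

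**Lemma 2 (Limit of stochastic passivity).** The linearization of (1) is stochastically passive if and only if $g_i(\sigma)\ge0$ for all $i$ and $\sigma$.

*Proof.* For sufficiency, take the stored energy. For necessity, omit the tildes. The expression $\mathcal LW-u^\top I_g$ is affine in $u$ and bounded above. This forces $W=\frac12I_g^\top L_gI_g+W_1(V,I,\theta)$. The expression is then affine in $I_g$, which forces $W_1=\frac12V^\top CV+W_2(I,\theta)$. What remains is $-V^\top[g]V$ plus an affine function of $V$. It is bounded above only if $g\ge0$. ∎

Consider now a single load $(\Gamma,\pi,g)$. Its generator is self-adjoint in $L^2(\pi)$, with Dirichlet form
$$
\mathcal D(f)=-\pi(f\,\Gamma f)=\tfrac12\sum_{\sigma\ne\sigma'}\pi(\sigma)\Gamma(\sigma,\sigma')\big(f(\sigma)-f(\sigma')\big)^2 .
$$

**Definition 3 (Critical capacitance).** $C^\star\in[0,\infty]$ is the infimum of the numbers $C>0$ such that
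$$
C\,\mathcal D(f)+2\pi(gf^2)\ge0\quad\text{for all }f.\tag{4}
$$

For $C>0$, the condition $C\ge C^\star$ thus says that the largest eigenvalue of $\Gamma-2[g]/C$ is nonpositive.

**Remark 1 (Range of $C^\star$).** We have $C^\star=0$ exactly when $g\ge0$, which is the case covered by passivity. If $\pi(g)>0$, then $C^\star<\infty$, because the form $\pi(gf^2)$ is positive definite on the kernel of $\mathcal D$. If $\pi(g)\le0$ and $g\not\equiv0$, the test function $f=1-tg$ with small $t>0$ shows that $C^\star=\infty$.

### 4.2 Stability at and above the critical capacitance

The next proof treats second moments as vectors in an $L^2$ space over the modes. This device is used for Markovian Schrödinger equations by Pillet (1985) and Kang and Schenker (2009).

**Theorem 1 (Sufficiency).** Let Assumptions 1 and 2 hold, and let $C_i\ge C_i^\star$ for every $i$. Then (3) is mean-square stable.

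*Proof.* The joint chain $\theta$ is reversible, with generator $\Gamma=\sum_i\Gamma_i$ and product stationary law $\pi$. For a matrix-valued function $Y$ of the joint mode, set
$$
(\mathcal TY)_\theta=A_\theta^\top Y_\theta+Y_\theta A_\theta+(\Gamma Y)_\theta .
$$
The backward equation gives $\mathbb E_\theta[\Phi(t)^\top\Phi(t)]=(e^{t\mathcal T}\mathbb I)_\theta$. It therefore suffices to show that $\mathcal T$ is Hurwitz. We use the inner product $\langle Y,Y'\rangle=\pi(\operatorname{tr}Y^*Y')$.

Complete $e_1,\dots,e_n$ to an orthonormal basis and put $a_j=0$ for $j>n$. Then $\mathcal T=\mathcal T_0+\mathcal T_1$, where
$$
\mathcal T_0Y=A_0^\top Y+YA_0,\qquad
(\mathcal T_1Y)_{jk}=\tfrac12\big((\Gamma-2a_j)+(\Gamma-2a_k)\big)Y_{jk}.
$$
By (4), $\Gamma_j-2a_j$ is negative semi-definite for $j\le n$, and so is every $\Gamma_i$. Hence each $\Gamma-2a_j$, and with them $\mathcal T_1$, is self-adjoint and negative semi-definite. By Lemma 1, $\operatorname{Re}\langle Y,\mathcal T_0Y\rangle\le0$.

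Suppose that $\mathcal TY=sY$ with $\operatorname{Re}s\ge0$. Pairing with $Y$ gives $\langle Y,\mathcal T_1Y\rangle=0$. Thus $\mathcal T_1Y=0$ and $\mathcal T_0Y=sY$. Every eigenvalue of $\mathcal T_0$ is a sum of two eigenvalues of the Hurwitz matrix $A_0$, so $Y=0$. ∎

**Remark 2 (Other controllers and correlated loads).** The network enters the proof only through Lemma 1, so any linear controller with those two properties is covered. Independence can also be dropped if the joint mode is an irreducible reversible chain and (4) is imposed for that chain.

### 4.3 Amplification below the critical capacitance

For the converse we use the following networks.

**Assumption 3 (Networks of identical nodes).**

1. There are $n=2^d$ nodes, with common values of $C,L_g,K,\tau_\xi,\tau_\eta$ and $V^\ast>0$, and $Q=\mathbb I$. The lines have common values of $L,R$. None of these values depends on $d$.
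2. The loads are independent copies of one load as in Assumption 1. Its incremental conductance $g$ at $V^\ast$ is non-constant, and $C<C^\star$.
3. With $\gamma=\max_\sigma|g(\sigma)|/C$, we have $\tau_\eta\le1/(4\gamma)$ and $L/R\le1/(4\gamma)$.
4. The electrical graph is any connected graph with degrees at most a fixed number $D$. The communication graph is the $d$-dimensional hypercube with edge weights $d^5$.

Assumption 2 then holds with $\bar V=V^\ast\mathbf 1$.

The instability has two causes. A voltage deviation spread over many nodes grows, because the independent loads realize their mean-square growth (Lemmas 3 and 4). The controller turns other deviations into spread ones, at a cost that is only polynomial in $d$ (Lemmas 5–7).

Choose the unit of time so that $\gamma=1$. Put $z=w+\mathrm iy$, and let $[a]$ have the diagonal entries $a(\theta_i)=g(\theta_i)/C$. Then (3) reads
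$$
\begin{aligned}
\dot v&=-[a]v+\epsilon w+B\iota,&\qquad \dot z&=-\mathrm iHz-\epsilon v+\beta r-\kappa w,\\
\dot\iota&=-B^\top v-(R/L)\iota,&\dot r&=\beta w-r/\tau_\eta,
\end{aligned}\tag{5}
$$
where
$$
\epsilon=\frac1{\sqrt{L_gC}},\quad B=\frac{\mathcal A}{\sqrt{LC}},\quad H=\frac{\mathcal L^{com}}{\sqrt{L_g\tau_\xi}},\quad \kappa=\frac K{L_g},\quad \beta=\sqrt{\frac{\kappa}{\tau_\eta}} .
$$
Since $\|\mathcal A\|^2\le2D$, sufficiently large inductances $L_g,L$ give
$$
\epsilon\le\epsilon_0,\qquad\|B\|\le\epsilon_0,\qquad\kappa\le1,\qquad\beta\le1,\tag{6}
$$
where $\epsilon_0\le1$ is fixed in Lemma 3. We assume (6) in Sections 4.3 and 4.4.

In these two sections, $c$ and $\bar c$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, do not depend on $d$, the electrical graph, the initial state and modes, or the integer $m$ used below. The initial modes are arbitrary and deterministic.

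The matrix $H$ does not affect the energy balance. Hence, for some $\mu$ independent of $d$ and all $t\ge s$,
$$
e^{-\mu(t-s)}|x(s)|\le|x(t)|\le e^{t-s}|x(s)|,\qquad|\dot v|+|\dot r|+|\dot\iota|\le\bar c|x|.\tag{7}
$$

**Changing one load.** Let $x,x'$ have the same initial state, and mode paths that differ only at node $i$, with rates $a_i(t)$ and $a_i'(t)$. Then $\Delta=x'-x$ solves $\dot\Delta=A_{\theta'}\Delta-(a_i'-a_i)v_ie_i$. Therefore
$$
|\Delta(t)|\le2\int_0^te^{t-s}|v_i(s)|\,ds.\tag{8}
$$
Let $\phi$ solve the scalar equation $\dot\phi=-a_i'\phi-(a_i'-a_i)v_i$ with $\phi(0)=0$. Then $\Delta-\phi e_i$ solves (3), with modes $\theta'$ and the additional forcing $\phi A_0e_i$. Since $|A_0e_i|\le2\epsilon_0$,
$$
|\Delta(t)-\phi(t)e_i|\le2\epsilon_0e^t\int_0^t|\phi(s)|\,ds.\tag{9}
$$

**A measure of activity.** Let $M$ be the number of modes of the load. For each mode $\sigma$, fix a shortest sequence of possible transitions leading to a mode $\sigma'$ with $a(\sigma')\ne a(\sigma)$. For continuous $f$ on $[0,1]$, define the seminorm
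$$
N_\sigma(f)^2=\int\Big(\int_s^te^{-a(\sigma')(t-t')}f(t')\,dt'\Big)^2d\nu(s,t),
$$
where $d\nu=s^M(1-t)^M\,ds\,dt$ on $0<s<t<1$. We have $N_\sigma(f)\le e\|f\|_{L^2[0,1]}$. Also, for $l\le1/2$ and $\alpha\ge0$,
$$
|f|\ge\alpha\text{ on }[0,l]\quad\Longrightarrow\quad N_\sigma(f)^2\ge c\,l^{M+4}\alpha^2.\tag{10}
$$

Given $\tau\ge1$, let $v_i^{(k)}$ be the trajectory of $v_i$ obtained by holding $\theta_i$ constant after time $k\tau$. Set
$$
b_{i,k}=N_{\theta_i(k\tau)}\big(v_i^{(k)}(k\tau+\cdot)\big).
$$
Let $\mathbb E_i$ denote expectation over the path of $\theta_i$, with all other paths fixed.

The next lemma says that the rest of the network cannot suppress the mean-square growth of one node. It is in the spirit of the uncertainty threshold principle of Athans et al. (1977).

**Lemma 3 (Growth at one node).** There are $\tau\ge1$ and $\epsilon_0>0$, depending only on the load and $C$, such that under (6), for all $i,k$ and all paths of the other loads,
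$$
\mathbb E_ib_{i,k}^2\ge e^{(M+10)k}\,b_{i,0}^2 .
$$

*Proof.* By the Markov property it suffices to take $k=1$. The constants in this proof depend only on the load and $C$. Let $\sigma=\theta_i(0)$, and consider two kinds of behaviour of $\theta_i$ on $[0,1]$.

In the first, $\theta_i$ does not jump. This has probability at least $c$.

In the second, $\theta_i$ follows the chosen sequence to $\sigma'$, stays there during $[s,t)$, returns along the reversed sequence, and makes no other jump. The return is possible by reversibility. As the sequence is shortest, $a(\theta_i)=a(\sigma)$ outside $[s,t)$. The joint density of the jump times is bounded below. Integrating out the fewer than $M$ jump times on each side of $[s,t]$ shows that the law of $(s,t)$ on this event dominates $c\,\nu$.

In both cases $\theta_i(1)=\sigma$. Continue both with the same random path $\omega$ on $[1,\tau]$, held constant afterwards. Call the resulting solutions $x$ and $x'$, respectively. The triangle inequality for the seminorm gives
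$$
\mathbb E_ib_{i,1}^2\ge c\int\mathbb E_\omega\,N_{\omega(\tau)}\big(e_i^\top\Delta(\tau+\cdot)\big)^2\,d\nu(s,t).\tag{11}
$$

Put $F(s,t)=\int_s^te^{-a(\sigma')(t-t')}v_i^{(0)}(t')\,dt'$, so that $\|F\|_{L^2(\nu)}=b_{i,0}$. The function $\phi$ in (9) vanishes before $s$. It equals $(a(\sigma)-a(\sigma'))F(s,\cdot)$ on $[s,t]$, and solves $\dot\phi=-a_i\phi$ after $t$. Hence
$$
|\phi|\ge c\,|F(s,t)|\exp\Big(-\int_1^\tau a(\omega)\Big)\quad\text{on }[\tau,\tau+1].
$$
Since $C<C^\star$, the largest eigenvalue $\Lambda$ of $\Gamma-2[g]/C$ is positive. Its eigenvector is positive, so the Feynman–Kac formula gives $\mathbb E_\omega\exp(-2\int_1^\tau a(\omega))\ge ce^{\Lambda\tau}$. By (10), the $L^2(\nu\times\mathbb P_\omega)$ norm of $N_{\omega(\tau)}(\phi(\tau+\cdot))$ is at least $ce^{\Lambda\tau/2}b_{i,0}$.

By (9), replacing $e_i^\top\Delta$ by $\phi$ changes the seminorm in (11) by at most
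$$
\bar c\,\epsilon_0e^{2\tau}\Big(|F(s,t)|+\int_s^t|F(s,t')|\,dt'\Big).
$$
The bracket has $L^2(\nu)$ norm at most $2b_{i,0}$. This follows from the Cauchy–Schwarz inequality and $(1-t)^M\le(1-t')^M$ for $t'\le t$. Altogether,
$$
(\mathbb E_ib_{i,1}^2)^{1/2}\ge\big(ce^{\Lambda\tau/2}-\bar c\,\epsilon_0e^{2\tau}\big)b_{i,0}.
$$
Choose first $\tau$ large and then $\epsilon_0$ small. ∎

The following notion adapts the incompressible vectors of Rudelson and Vershynin (2008).

**Definition 4 (Spread state).** A state $x\ne0$ is *$m$-spread* if $|v_{S^c}|\ge e^{-m}|x|$ for every $S\subset\mathcal V$ with $|S|\le e^{9\tau m}$.

**Lemma 4 (Spread states grow).** There is an integer $m_0\ge2$, independent of $d$, with the following property. If $m\ge m_0$ is an integer and $x(0)$ is $m$-spread, then
$$
\mathbb E\log\frac{|x(m\tau+1)|}{|x(0)|}\ge m .
$$

*Proof.* Let $|x(0)|=1$ and $T=m\tau+1$. Define
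$$
Z_i=\|v_i\|_{L^2[0,T]},\qquad X_i=\|v_i\|_{L^2[T-1,T]},\qquad\varphi_i=\min(X_i,e^{-2T})^2 .
$$
By (7), $\sum_iZ_i^2\le e^{2T}$. By (8), any change of the path of $\theta_j$ produces new values $X_i'$ with
$$
\sum_i(X_i'-X_i)^2\le4e^{2T}Z_j^2.\tag{12}
$$

*Step 1: $\sum_i\mathbb E_i\varphi_i$ is always large.* Fix all the paths, and let $S=\{i:3e^TZ_i>e^{-2T}\}$. Then $|S|\le9e^{8T}\le e^{9\tau m}$ for large $m$.

If $i\notin S$, (12) gives $X_i'\le3e^TZ_i\le e^{-2T}$ for every change of $\theta_i$. The truncation in $\varphi_i$ is then inactive. With conditional probability at least $c$, $\theta_i$ is constant on $[T-1,T]$. So Lemma 3 gives
$$
\mathbb E_i\varphi_i=\mathbb E_iX_i^2\ge c\,\mathbb E_ib_{i,m}^2\ge c\,e^{(M+10)m}b_{i,0}^2\qquad(i\notin S).
$$

It remains to bound $b_{i,0}$. For $t\le l\le1/2$, (8) gives
$$
|v_i^{(0)}(t)-v_i(0)|\le\alpha_i:=\int_0^l\big(|\dot v_i|+4|v_i|\big)\,ds .
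$$
By (7) and Minkowski's inequality, $|\alpha|\le\bar c\,l$. Take $l=e^{-m}/(2\bar c)$. Since $x(0)$ is $m$-spread, (10) yields
$$
\sum_{i\notin S}b_{i,0}^2\ge c\,l^{M+4}\big(|v_{S^c}(0)|-|\alpha|\big)^2\ge c\,e^{-(M+6)m}.
$$
Thus $\sum_i\mathbb E_i\varphi_i\ge ce^{4m}$ for every choice of paths.

*Step 2: $\sum_i\varphi_i$ is close to $\sum_i\mathbb E_i\varphi_i$.* We use a variance bound familiar from discrete Malliavin calculus (Decreusefond and Halconruy (2019)). By independence, the operators $\partial_i=\mathbb I-\mathbb E_i$ are commuting orthogonal projections in $L^2(\mathbb P)$. Therefore
$$
\mathbb E\Big(\sum_i\partial_i\varphi_i\Big)^2=\sum_{i,j}\mathbb E\big[\partial_j\varphi_i\,\partial_i\varphi_j\big]\le\sum_{i,j}\mathbb E(\partial_j\varphi_i)^2 .
$$
Each $\mathbb E(\partial_j\varphi_i)^2$ is at most the mean-square change of $\varphi_i$ when $\theta_j$ is resampled. Since $|\varphi_i'-\varphi_i|\le2e^{-2T}|X_i'-X_i|$, (12) bounds the last sum by $16e^{-2T}\,\mathbb E\sum_jZ_j^2\le16$.

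By Chebyshev's inequality, outside an event of probability $O(e^{-8m})$,
$$
\int_{T-1}^T|v|^2\,dt\ge\sum_i\varphi_i\ge ce^{4m},
$$
and then $|x(T)|\ge ce^{2m}$ by (7). On the exceptional event, $|x(T)|\ge e^{-\mu T}$. So $\mathbb E\log|x(T)|\ge2m-\bar c$, which is at least $m$ for large $m$. ∎

### 4.4 Spreading by the communication network

Put $m_d=\lfloor\sqrt d\rfloor$ and $s_d=2e^{(9\tau+1)m_d}$. Note that $s_d=e^{o(d)}$, while $e^{-m_d}$ decays faster than every power of $d$.

Suppose that $|x(0)|=1$ and that $x(t)$ is not $m_d$-spread for any $t\in[0,t_*]$, where $t_*\le1$. Then there is a set $S$ with
$$
|S|\le s_d,\qquad\sup_{[0,t_*]}|v_{S^c}|\le\bar c\,e^{-m_d}.\tag{13}
$$
Indeed, take the union of the sets violating Definition 4 on a time grid of spacing $e^{-m_d}$, and use the bound on $\dot v$ in (7).

The matrix $H$ is $\Omega$ times the unweighted hypercube Laplacian, where $\Omega$ is a constant multiple of $d^5$. Its eigenvalues are $2k\Omega$, $0\le k\le d$. Hence $U(t)=e^{-\mathrm itH}$ has period $h=\pi/\Omega$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and $H^\dagger$ the pseudo-inverse of $H$. Then $\|H^\dagger\|\le h$ and $\|H\|=2\pi d/h$.

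**Lemma 5 (Dispersion).** For large $d$, all $\zeta\in\mathbb C^n$ with $\mathbf 1^\top\zeta=0$, and all $S$ with $|S|\le s_d$,
$$
\int_0^h|\mathbb I_{S^c}\operatorname{Re}U(t)\zeta|^2\,dt\ge\tfrac h4|\zeta|^2 .
$$

*Proof.* We have $2|\operatorname{Re}U(t)\zeta|^2=|\zeta|^2+\operatorname{Re}\zeta^\top U(2t)\zeta$. The last term has mean zero over a period, so $\int_0^h|\operatorname{Re}U(t)\zeta|^2dt=h|\zeta|^2/2$. It remains to bound the contribution of $S$.

The matrix $U(t)$ is the $d$-th tensor power of a $2\times2$ matrix whose entries have moduli $|\cos\Omega t|$ and $|\sin\Omega t|$ (compare Moore and Russell (2002)). Therefore
$$
\|\mathbb I_SU(t)\mathbb I_S\|\le\min\big\{1,\ s_d\max(|\cos\Omega t|,|\sin\Omega t|)^d\big\}.
$$
By dominated convergence in the variable $\Omega t$, the integral of this bound over a period is $o(h)$.

Let $\mathcal O$ map $\zeta$ to $\mathbb I_SU(\cdot)\zeta\in L^2[0,h]$. Then $\mathcal O\mathcal O^*$ has kernel $\mathbb I_SU(t-s)\mathbb I_S$, and the Schur test gives $\|\mathcal O\|^2=o(h)$, uniformly in $S$. ∎

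Now put $f=-\epsilon v+\beta r$, and define
$$
\zeta=\Pi z+\mathrm iH^\dagger f-(H^\dagger)^2\dot f,\tag{14}
$$
where $\dot f$ is the right derivative given by (5). This vector is the freely oscillating part of $z$. It is a function of the state and the modes, and it jumps when a load conductance does.

**Lemma 6 (Oscillations spread the voltages).** Fix $c_1>0$ and let $d$ be large. If $|\zeta(0)|\ge c_1h^2d^{-2}|x(0)|>0$, then with probability at least $1/2$ the state is $m_d$-spread at some time in $[0,3h]$.

*Proof.* Let $|x(0)|=1$ and $\zeta_0=\zeta(0)$. All estimates are on $[0,3h]$. Put $\varrho(t)=f(t)-f(0)-t\dot f(0)$. Solving the equation for $\Pi z$ in (5) and taking real parts gives
$$
\Pi w(t)=\operatorname{Re}U(t)\zeta_0+(H^\dagger)^2\dot f(0)+\operatorname{Re}\int_0^tU(t-s)\Pi\big(\varrho(s)-\kappa w(s)\big)ds.\tag{15}
$$
Since $\varrho=O(h)$, this implies $\Pi w=O(|\zeta_0|+h^2)$. The derivative of $(\mathbb I-\Pi)w$ is $O(1)$, so $w(t)-w(0)=O(|\zeta_0|+h)$.

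Let $\mathcal J$ be the set of nodes whose mode jumps in $[0,3h]$. Then $\mathbb E|v_{\mathcal J}(0)|^2=O(h)$. Hence $|v_{\mathcal J}(0)|=O(h^{1/2})$ on an event of probability at least $1/2$, to which we now restrict.

On this event, $[a]v$ differs from its initial value by $O(h^{1/2})$. By (5), each of $\dot v$, $\dot r$ and $\ddot\iota$ differs from its initial value by $O(|\zeta_0|+h^{1/2})$. In particular $\varrho=O(h|\zeta_0|+h^{3/2})$. So both the integral in (15) and the remainder of the second-order Taylor polynomial of $\iota$ are
$$
O(h|\zeta_0|+h^{5/2})=o(|\zeta_0|),
$$
where we used $d^2h^{1/2}\to0$. Substitution in (5) gives
$$
\dot v+[a]v=\epsilon\operatorname{Re}U(t)\zeta_0+\epsilon(\mathbb I-\Pi)w+q(t)+o(|\zeta_0|),\tag{16}
$$
where $q$ is a vector polynomial of degree at most two.

Suppose that the state is never $m_d$-spread on $[0,3h]$, and take $S$ from (13). Let $\mathsf b$ be $h^{-2}$ times the threefold convolution of the indicator of $[0,h]$. This function is supported on $[0,3h]$ and satisfies
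$$
0\le\mathsf b\le1,\qquad|\dot{\mathsf b}|\le1/h,\qquad\sum_{j\in\mathbb Z}\mathsf b(t+jh)=1 .
$$
Its Fourier transform has triple zeros at all nonzero eigenvalues of $H$.

Integrate (16) against $\psi(t)=\mathsf b(t)\,\mathbb I_{S^c}\operatorname{Re}U(t)\zeta_0$. The terms on the right contribute as follows.

- The first gives at least $\epsilon h|\zeta_0|^2/4$, by periodicity and Lemma 5.
- The second gives $O(h|\zeta_0|\sqrt{s_d/n})=o(h|\zeta_0|^2)$, because $\mathbf 1^\top\mathbb I_{S^c}U(t)\zeta_0=-\mathbf 1^\top\mathbb I_SU(t)\zeta_0$.
- The polynomial gives zero, by the triple zeros.
- The remainder gives $o(h|\zeta_0|^2)$.

On the left, integration by parts and (13) give at most
$$
\bar c\,e^{-m_d}\int\big(|\dot\psi|+|\psi|\big)dt=O(d\,e^{-m_d}|\zeta_0|).
$$
Hence $h|\zeta_0|=O(de^{-m_d})$. But $h|\zeta_0|\ge c\,d^{-17}$, a contradiction for large $d$. ∎

Consider the cone
$$
\mathcal K=\{x:\ |(r,\iota)|\le|(v,z)|\}.
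$$
It is forward invariant for (5), even for arbitrary rates with $|a_i(t)|\le3/2$. Indeed, let $n_1=|(v,z)|$ and $n_2=|(r,\iota)|$. Assumption 3 and (6) give
$$
\dot n_1\ge-\tfrac32n_1-n_2,\qquad\dot n_2\le n_1-4n_2 .
$$
So $\dot n_1>\dot n_2$ whenever $n_1=n_2>0$.

**Lemma 7 (States in $\mathcal K$ become spread).** There is $p_0>0$ such that the following holds for all large $d$. If $x(0)\in\mathcal K\setminus\{0\}$ is not $m_0$-spread, then with probability at least $p_0$ the state is $m_d$-spread at some time in $[0,2]$.

*Proof.* Let $|x(0)|=1$. Since $\mathbf 1^\top y=0$, at time zero we have
$$
|v|^2+|\Pi z|^2+|(\mathbb I-\Pi)w|^2\ge\tfrac12 .
$$
One of these three norms is therefore at least $1/3$.

*Case 1: $|\Pi z(0)|\ge1/3$.* By (14), $|\zeta(0)|\ge1/4$ for large $d$, and Lemma 6 applies.

*Case 2: $|v(0)|\ge1/3$.* As $x(0)$ is not $m_0$-spread, there is a set $S$ with $|S|\le e^{9\tau m_0}$ and $|v_S(0)|\ge1/6$. So $|v_i(0)|\ge c$ for some $i$. By (7), $|v_i|\ge c/2$ on an interval $[0,t_*]$, with $t_*\le1$ independent of $d$.

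With probability bounded below, $a(\theta_i)$ changes during $(0,t_*)$. Almost surely no other chain jumps at the same instant. Then only the $i$-th entry of $\dot f$ jumps, and it does so by at least a positive constant. By (14), $\zeta$ jumps by at least $c\|H\|^{-2}$. Hence, for a suitable constant $c_1$,
$$
|\zeta(t)|>c_1h^2d^{-2}|x(t)|
$$
holds either at the jump or just before it.

The infimum of the times at which this inequality holds is a stopping time. By right-continuity, the non-strict inequality holds at that time. The strong Markov property and Lemma 6 finish this case.

*Case 3: $|\mathbf 1^\top w(0)|\ge\sqrt n/3$.* The derivative of $\mathbf 1^\top w/\sqrt n$ is $O(1)$. So this quantity keeps its sign, and modulus at least $1/4$, on some $[0,t_*]$ with $t_*\le1$ independent of $d$. Since $\mathbf 1^\top B=0$, we have $\mathbf 1^\top(\dot v+[a]v)=\epsilon\mathbf 1^\top w$. Integration gives
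$$
\epsilon t_*/4\le3\sup_{[0,t_*]}n^{-1/2}\sum_i|v_i| .
$$
If the state were never $m_d$-spread on $[0,t_*]$, (13) would bound the right side by $O(\sqrt{s_d/n}+e^{-m_d})$. This is impossible for large $d$. ∎

### 4.5 Closed-loop analysis

**Theorem 2 (Almost sure instability).** Let Assumption 3 hold. There is $L_0$, depending only on the load, $C$, $K$, $\tau_\eta$ and $D$, with the following property. If $L_g,L\ge L_0$, then for all sufficiently large $d$ and every admissible electrical graph, (3) is almost surely unstable. Moreover, every solution starting in $\mathcal K\setminus\{0\}$ grows exponentially with probability one.

*Proof.* Choose $L_0$ so that (6) holds. For $x(0)\in\mathcal K\setminus\{0\}$, define a stopping time $\rho$ as follows.

- If $x(0)$ is $m_0$-spread, let $\rho=m_0\tau+1$.
- Otherwise, let $\rho'$ be the first time at which the state is $m_d$-spread. Put $\rho=\rho'+m_d\tau+1$ if $\rho'\le2$, and $\rho=2$ if not.

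The $m_d$-spread states form a relatively closed set of nonzero states, so $x(\rho')$ is $m_d$-spread when $\rho'$ is finite. For large $d$ we have $1\le\rho\le T_d:=m_d\tau+3$. Lemmas 4 and 7, together with (7), give
$$
\mathbb E\log\frac{|x(\rho)|}{|x(0)|}\ge\min\{m_0,\ p_0m_d-2\mu\}\ge2\tag{17}
$$
for all large $d$, uniformly in the initial state and modes. Fix such a $d$.

For later use, allow adapted perturbations of the rates $a_i$, of size at most $\delta_1\le1/2$. The cone $\mathcal K$ remains invariant. By Gronwall's inequality and (7), if $\delta_1$ is small enough, the perturbation changes $\log|x(t)|$ by at most $1$ on $[0,T_d]$.

Set $t_0=0$, and let $t_{k+1}-t_k$ be the time $\rho$ of the unperturbed solution restarted from $x(t_k)$. By (17) and the strong Markov property,
$$
\log|x(t_k)|-k\ \text{ is a submartingale with bounded increments.}\tag{18}
$$
The strong law for martingales gives $\liminf_kk^{-1}\log|x(t_k)|\ge1$ almost surely. Since $t_{k+1}-t_k\le T_d$, it follows that $\liminf_tt^{-1}\log|x(t)|\ge1/T_d$. ∎

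We can now state the characterization. A *node type* consists of a load as in Assumption 1, its incremental conductance at a given operating voltage, and a capacitance. A network is *built from* a family of node types if each node carries an independent copy of one of them. Its size, its two connected graphs and all remaining positive parameters are arbitrary.

**Theorem 3 (Exact plug-and-play condition).** For a family of node types with non-constant incremental conductances, the following are equivalent.

1. Every type satisfies $C\ge C^\star$.
2. System (3) is mean-square stable for every network built from the family.
3. System (3) is almost surely stable for every such network.
4. System (3) is almost surely unstable for no such network.

*Proof.* Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3\Rightarrow4$ is immediate. If some type has $C<C^\star$, Theorem 2 applied to copies of that type contradicts 4. ∎

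Finally, we return to the nonlinear system (1), (2). Its additive forcing has size
$$
\chi=\max_{i,\sigma}\big|J_i(\bar V_i,\sigma)-\pi_i\big(J_i(\bar V_i,\cdot)\big)\big| .
$$
The case $\chi=0$ means that the ZIP composition fluctuates while the current drawn at $\bar V$ does not. Let $\mathsf T_\delta$ be the first time at which $\max_i|V_i-\bar V_i|\ge\delta$.

**Theorem 4 (Nonlinear network).** In each case below there are constants $\delta_0,\bar c>0$, depending on the network, such that the statement holds for $0<\delta\le\delta_0$.

(a) Under the hypotheses of Theorem 1,
$$
\mathbb P(\mathsf T_\delta\le t)\le\bar c\,\big(|x(0)|^2+\chi^2t\big)/\delta^2 .
$$
If $\chi=0$, then almost surely on $\{\mathsf T_\delta=\infty\}$ the state converges exponentially to the operating point, so Goals 1 and 2 are achieved.

(b) In an unstable network of Theorem 2, consider two solutions driven by the same modes. Let their initial difference $\Delta_0$ lie in $\mathcal K$, with $0<|\Delta_0|\le1/2$. Then their exit times satisfy
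$$
\mathbb E\min(\mathsf T_\delta,\mathsf T_\delta')\le\bar c\,\log(1/|\Delta_0|).
$$
In particular, if $\chi=0$, every sufficiently small nonzero perturbation of the equilibrium voltages drives some voltage out of the band with probability one.

*Proof.* (a) Let $Y=\int_0^\infty e^{t\mathcal T}\mathbb I\,dt$. Then $Y$ is positive definite in every mode, and $\mathcal TY=-\mathbb I$. Before $\mathsf T_\delta$, we have $\dot x=A_\theta x+O(\delta|x|)+O(\chi)$. For small $\delta$, the function $W=x^\top Y_\theta x$ therefore satisfies
$$
\mathcal LW\le-\tfrac12|x|^2+\bar c\,\chi^2 .
$$
At the exit time $W\ge c\,\delta^2$, so Dynkin's formula gives the bound. If $\chi=0$, then $e^{ct}W$, stopped at $\mathsf T_\delta$, is a nonnegative supermartingale for small $c>0$. It is thus almost surely bounded.

(b) Until the first exit, the difference $\Delta$ of the two solutions solves (5) with $a_i$ increased by
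$$
\frac{P_{li}(\theta_i)}{C}\Big(\frac1{\bar V_i^2}-\frac1{V_iV_i'}\Big)=O(\delta).
$$
Continue $\Delta$ afterwards with zero perturbation. For small $\delta$, (18) applies to $\Delta$.

Until the first exit, $\dot\Delta-A_0\Delta$ is also bounded, because it involves only voltage differences. As $A_0$ is Hurwitz, $|\Delta|\le\bar c_1$ during that time, for some constant $\bar c_1\ge1$.

Let $k^*$ be the first $k$ with $|\Delta(t_k)|>\bar c_1$. Optional stopping in (18) gives $\mathbb Ek^*\le\bar c+\log(1/|\Delta_0|)$. Finally, $\min(\mathsf T_\delta,\mathsf T_\delta')\le T_dk^*$. For the last assertion, take the equilibrium as one of the two solutions. ∎

**Remark 3 (Scope).** Theorem 3 concerns guarantees that hold for all networks and tunings, as passivity-based guarantees do. A particular network may be stable with $C<C^\star$. The proof of Theorem 2 gives no practical estimate of the size at which instability begins.

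## 5. EXAMPLE

Consider a load with two modes, of incremental conductances $g_+>0$ and $-g_-<0$ and mean durations $T_+$ and $T_-$. Put $c_\pm=g_\pm T_\pm$. The largest eigenvalue of the $2\times2$ matrix $\Gamma-2[g]/C$ is nonpositive exactly when
$$
(1+2c_+/C)(1-2c_-/C)\ge1 .
$$
Hence $C^\star=\infty$ if $c_+\le c_-$, and otherwise
$$
C^\star=\frac{2c_+c_-}{c_+-c_-}.
$$

For instance, let a load draw 7.22 kW at 380 V. Suppose that it acts as a resistor for 100 ms on average, and as a constant power load for 20 ms on average. Then $g_+=g_-=0.05$ S, $\chi=0$, and $C^\star=2.5$ mF.

The averaged load is strictly passive, so an averaged model predicts stability for every capacitance. By Lemma 2, stochastic passivity fails for every capacitance. Theorem 3 shows that the exact requirement for plug-and-play stability at this operating voltage is $C\ge2.5$ mF.

## 6. CONCLUSIONS

For ZIP loads driven by independent reversible finite Markov chains, plug-and-play stability of the linearized network is decided by one capacitance per load. At or above this value, every network is mean-square stable, even when stochastic passivity fails. Below it, the consensus layer of a large network can turn rare local excursions into almost sure exponential growth. The exact condition for non-reversible or diffusion-driven loads, and the threshold for networks of bounded size, remain open.
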